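# The Dimension of Client Drift: A Sharp Law for Differentially Private Federated AdamW

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients run an adaptive optimizer, their averaged update is generally not a gradient field, and training need not come to rest. DP-FedAdamW counters this client drift under differential privacy (DP) with block-wise second-moment aggregation, a noise-bias correction and an alignment term. We determine how many degrees of freedom the remaining drift can have. We work in the small-step limit, with full participation, exact local gradients, large blocks and inactive clipping. For strongly convex clients of condition number $\kappa$, the largest Hausdorff dimension of a compact invariant set is $\Gamma\kappa+O(1)$. The coefficient $\Gamma$ is explicit and does not depend on the model size or the number of clients. Every smooth flow on a trapping ball of dimension $\Gamma\kappa-O(1)$ occurs exactly. For standard hyperparameters, $\Gamma\asymp\min\{r^2,r^4\}$, where $r$ is the ratio of the clipping norm to an effective noise level. By this measure, privacy noise and aggregation suppress drift, alignment has no effect, and bias correction can undo the protection given by the noise.

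## 1. Introduction

Private federated training of large models increasingly uses AdamW on the clients. Each client rescales its own noisy gradients before the server averages them. The resulting distortion does not disappear as the learning rate tends to zero [2, 3].

Liu et al. [1] observe that DP aggravates client drift and propose DP-FedAdamW. It restarts each client's second moment from a shared block mean, subtracts the noise variance inside the preconditioner, and adds the previous global direction to each local step.

**Challenges.** Drift is usually measured by a distance, either between client models or from a limit point to the optimum. A distance does not distinguish a displaced equilibrium from a cycle or from motion in thousands of directions. We therefore ask: **how many dimensions can the long-run motion of DP-FedAdamW have, and how do privacy and the three remedies change that number?**

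**Our contributions** are as follows.

- **A bound independent of model size.** Compact invariant sets have dimension at most $\Gamma\kappa+\Gamma_0$, with both constants computed from one scalar function (Theorem 1).
- **A matching construction.** Strongly convex clients realize arbitrary flows in $\Gamma\kappa-O(1)$ dimensions, so the leading constant is exact (Theorem 2).
- **The role of privacy.** We determine $\Gamma$ up to absolute constants (Theorem 3), and show that bias correction can make it arbitrarily large at a fixed noise level (Theorem 4).

## 2. Related work

**Adaptive optimization in federated learning.** Chen, Li and Li [2] give a nonconvex example on which local AMSGrad diverges. Wang et al. [3] prove convergence to a possibly biased point, assuming that the local operators are contractive. Charles and Rush [4] exhibit closed orbits for FedAvg with nonconvex clients. Boudou et al. [5] show that non-affine aggregation does not preserve the monotonicity of convex gradients. These results establish bias or instability, but do not bound the dimension of the motion.

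**Noise and private adaptive optimization.** Chen et al. [6] use added noise to bring sign and median aggregation closer to the mean. Tang et al. [7] observe that DP noise makes Adam resemble SGD, and introduce the variance subtraction used in [1]. Ganesh et al. [8] question unbiased second moments as a design goal. Dereich and Jentzen [9] study the mean vector field of centralized Adam. Our reduction to such a field follows the standard ODE method [10].

**Dynamical systems.** Bounding attractor dimension by traces is classical [11, 12, 13]. Our trace inequality is a many-eigenvalue counterpart of Strang's bound for Jordan products [14]. Embedding arbitrary flows in a restricted class of systems follows Smale [15]; see [16] for learning in games.

**Our contributions.** We know of no earlier dimension bound for federated adaptive dynamics, nor of a matching construction.

## 3. DPFL framework

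There are $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. All participate in every round and compute exact local gradients. Let $\bar g_i=\nabla f_i/\max\{1,\|\nabla f_i\|/C\}$. With noise multiplier $\sigma$ and batch size $B$, the noise level is $\tau=\sigma C/B>0$.

Fix $K\ge1$, $\beta_1,\gamma\in[0,1)$, $\beta_2\in(0,1)$, $\epsilon>0$ and $\lambda\ge0$. For $1\le l\le k\le K$, put

$$
w_{kl}=\frac{(1-\beta_1)\beta_1^{k-l}}{1-\beta_1^k},\qquad
u_{kl}=\frac{(1-\beta_2)\beta_2^{k-l}}{1-\beta_2^k},\qquad
q_k=\frac{\beta_2^k}{1-\beta_2^k}.
$$

In round $t$, client $i$ starts at $\theta_i^{t,0}=\theta^t$. With independent standard Gaussian vectors $z_i^{t,k}$, it computes

$$
\begin{aligned}
\tilde g_i^{t,k}&=\bar g_i(\theta_i^{t,k-1})+\tau z_i^{t,k},\\
\hat m_i^{t,k}&=\sum_{l\le k}w_{kl}\,\tilde g_i^{t,l},\qquad
\hat v_i^{t,k}=q_k\bar v^t+\sum_{l\le k}u_{kl}\,\tilde g_i^{t,l}\odot\tilde g_i^{t,l},\\
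\theta_i^{t,k}&=\theta_i^{t,k-1}-\eta\big(\hat m_i^{t,k}\odot\phi(\hat v_i^{t,k})+\gamma\Delta_G^t+\lambda\theta_i^{t,k-1}\big).
\end{aligned}
$$

The server sets $\theta^{t+1}=\frac1N\sum_i\theta_i^{t,K}$ and $\Delta_G^{t+1}=(\theta^t-\theta^{t+1})/(K\eta)$. Two components can be switched on or off.

**Aggregation.** The coordinates are partitioned into blocks $b$ of sizes $m_b\ge m$. The vector $\bar v^t$ is constant on blocks, with

$$
\bar v_b^{t+1}=\beta_2^K\bar v_b^t+\frac{1-\beta_2}{Nm_b}\sum_{i,k}\beta_2^{K-k}\|\tilde g_{i,b}^{t,k}\|^2.\tag{1}
$$

Without aggregation, $\bar v^t=0$ and all conditions on $m$ below are void.

**Bias correction.** With correction, $\phi(v)=1/(\sqrt{(v-\tau^2)_+}+\epsilon)$. Without it, $\phi(v)=\phi_0(v):=1/(\sqrt v+\epsilon)$.

DP-FedAdamW has both components. DP-LocalAdamW has neither, and has $\gamma=0$. Relative to the pseudocode in [1], we take a positive part so that the root is defined, give weight decay its usual sign, and let the noise variance equal the quantity that the correction subtracts.

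## 4. Motivation and challenges

For FedAvg on strongly convex clients, the small-step limit is a gradient flow whose only compact invariant set is a point. Three difficulties arise for AdamW.

**Challenge 1: No potential function.** The Jacobian is essentially an average of products $D_iH_i$, with $D_i$ diagonal and $H_i$ a client Hessian. Such an average can have unstable eigenvalues even if every factor is positive definite.

**Challenge 2: A shared gradient budget.** A gradient of norm at most $C$ exceeds the noise in only a few coordinates. Operator-norm estimates miss this, and different clients may use different coordinates.

**Challenge 3: Feedback through the second moment.** Recursion (1) couples all clients and all coordinates of a block.

## 5. Methodology

### 5.1 Mean response

For independent $x_l\sim\mathcal N(g,\tau^2)$, define

$$
\Xi(g,v)=\frac1K\sum_{k=1}^K\mathbb E\Big[\Big(\sum_{l\le k}w_{kl}x_l\Big)\,\phi\Big(q_kv+\sum_{l\le k}u_{kl}x_l^2\Big)\Big].
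$$

Freeze the client gradients at $g_1,\dots,g_N$. Put $\nu=Nm_b$ and $e_b=\nu^{-1}\sum_i\|g_{i,b}\|^2$. The stationary solution of (1) is a sum of independent noncentral chi-squares:

$$
\bar v_b\sim\frac{\tau^2(1-\beta_2)}{\nu}\sum_{p\ge0}\beta_2^p\,\chi^2_\nu(\nu e_b/\tau^2).\tag{2}
$$

Set

$$
\psi_b(g;e_b)=\mathbb E\,\Xi(g,\bar v_b),\qquad
F(g_1,\dots,g_N)_j=\frac1N\sum_i\psi_b(g_{ij};e_b)\quad(j\in b).
$$

In large blocks, $\bar v_b$ concentrates at $\tau^2$. We therefore define the **response** $\psi(g)=\Xi(g,v_0)$, with $v_0=\tau^2$ under aggregation. Without aggregation, $v_0=0$ and $\psi_b=\psi$.

### 5.2 Mean dynamics

Let $\Psi(\theta)=F(\bar g_1(\theta),\dots,\bar g_N(\theta))$, and consider

$$
\dot\theta=-\Psi(\theta)-\lambda\theta,\qquad\theta(0)=\theta^0.\tag{3}
$$

**Proposition 1 (Small-step limit).** *Suppose the $\nabla f_i$ are Lipschitz. Fix the initial state, any block partition and a horizon $T$, and put $\bar\eta=K\eta/(1-\gamma)$. As $\eta\to0$,*

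$$
\max_{t\le T/\bar\eta}\|\theta^t-\theta(\bar\eta t)\|\to0\quad\text{in probability.}
$$

### 5.3 The drift coefficient

Let $\rho(g)=\psi'(g)/\psi'(0)$. Lemma 1 shows that $\rho\le1$. For a number $\rho\le 1$, define

$$
h(\rho)=\max_{0\le x\le1}\Big\{(1-\rho)\frac{x+x^2}2-x^2\Big\}
=\begin{cases}\dfrac{(1-\rho)^2}{8(1+\rho)},&\rho\ge-\frac13,\\[2mm]-\rho,&\rho\le-\frac13.\end{cases}
$$

Taking suprema over finite real sequences with $\sum_jg_j^2\le C^2$, set

$$
\Gamma=\sup\sum_jh(\rho(g_j)),\qquad\Gamma_0=\sup\sum_j(1-\rho(g_j)).
$$

Both are positive and finite. They do not depend on $d$, $N$, $\gamma$, $\lambda$ or the losses.

## 6. Theoretical analysis

### 6.1 Dimension analysis

**Assumption 1 (Conditioning).** Each $f_i$ is $C^2$, and for some $\mu>0$ we have $\mu I\preceq\nabla^2f_i\preceq\kappa\mu I$ everywhere, for all $i$.

**Definition 1.** A *drift set* is a compact set that the flow of (3) maps onto itself, and on which $\|\nabla f_i\|<C$ for all $i$.

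For example, the limit set of a trajectory that stays in a compact subset of the unclipped region is a drift set. Below, "large blocks" means $m\ge m_0$, where $m_0$ does not depend on $d$, $N$ or the losses.

**Theorem 1 (Upper bound).** *Fix the hyperparameters and $\kappa$. Under Assumption 1 and for large blocks, every drift set has Hausdorff dimension at most*

$$
\mathfrak d=\Gamma\kappa+\Gamma_0.
$$

*If $\mathfrak d\le1$, any two trajectories that stay in a common convex unclipped region approach each other exponentially.*

**Theorem 2 (Realization).** *Fix the hyperparameters and $\kappa$. Take nonzero $g_1,\dots,g_J$ with $\sum_jg_j^2\le C^2$, put $M_j=\max\{1,|\rho(g_j)|\}$, and take integers $n_j$ with*

$$
M_j+1<n_j\le\kappa\,h(\rho(g_j))-3M_j.
$$

*Let $n=\sum_jn_j$, let $d\ge2n$, and let the blocks be large. Let $V$ be any smooth vector field on $\mathbb R^n$ pointing strictly inward on the unit sphere. Then there are $2\prod_jn_j$ smooth losses satisfying Assumption 1, and a flat $n$-dimensional disc in the unclipped region, such that:*

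1. *on the disc, (3) is the flow of $V$ on the unit ball, up to constant rescalings of space and time;*
2. *a thin cylinder around the disc is forward invariant, and its trajectories approach the disc exponentially.*

**Corollary 1 (Dimension law).** *For fixed hyperparameters and blocks large in terms of $\kappa$, the supremum of the dimensions of drift sets under Assumption 1 is $\Gamma\kappa+O(1)$ as $\kappa\to\infty$.*

*Proof.* By Lemma 1, a finite sequence attains $\Gamma$. Apply Theorem 2 to it with the largest admissible $n_j$, and with $V$ vanishing on a smaller ball. Theorem 1 gives the other direction. ∎

One can also choose $V$ with an attracting $(n-1)$-torus carrying an irrational flow. A single trajectory then has a limit set of dimension $\Gamma\kappa-O(1)$.

### 6.2 Privacy-noise analysis

**Theorem 3 (Noise law).** *Let $\beta_1\le\beta_2$ and $\epsilon\le\tau$. For DP-LocalAdamW put $\tau_*=\tau$. For DP-FedAdamW assume $\beta_2^K\ge\frac12$ and put $\tau_*=\sqrt{q_K}\,\tau$. Let $r=C/\tau_*$. Then, for an absolute constant $c>0$,*

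$$
c\min\{r^2,r^4\}\le\Gamma\le\min\Big\{\frac3{16}r^2,\frac9{32}r^4\Big\},\qquad\Gamma_0\le\frac32r^2.
$$

*In particular, for large blocks, the contraction in Theorem 1 holds if $\kappa r^4\le\frac14$. If $r\le1$ and $\kappa r^4$ exceeds an absolute constant, Theorem 2 applies with $n=3$ and six clients.*

Thus, for large $\kappa$, the change from guaranteed contraction to possible chaos, such as the Lorenz flow, occurs at $\tau_*\asymp C\kappa^{1/4}$.

**Theorem 4 (Bias correction).** *Without bias correction, $\Gamma\le3C^2/(16\tau^2)$ for all $K$, $\epsilon$ and $\beta_1\le\beta_2$. With bias correction, for every $\tau>0$,*

$$
\liminf_{\beta_2\to1}\ \liminf_{K\to\infty}\ \Gamma\ \ge\ \frac1{48}\Big\lfloor\frac{C^2}{9\epsilon^2}\Big\rfloor.
$$

The proofs are in Appendix A.

## 7. Discussion

**Effect of aggregation.** In a large block, the broadcast mean is nearly the constant $\tau^2$. After Adam's initialization correction, it acts as a floor that raises the effective variance to $q_K\tau^2$. The Transformer setting of [1] has $K=20$, $\beta_2=0.999$, $B=16$ and $\sigma=1$, so $q_K\approx49.5$. In our model, the dimension bound is then at most $\kappa+8$ for DP-FedAdamW, compared with $48\kappa+384$ for DP-LocalAdamW.

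**Effect of bias correction.** When $\beta_2^K\ge\frac12$, that floor absorbs the subtraction. With long local runs and long memory, the correction removes the noise variance from the preconditioner. The coefficient $\Gamma$ is then at least of order $C^2/\epsilon^2$ for small $\epsilon$.

**Effect of alignment.** A fixed $\gamma<1$ only rescales time in Proposition 1. It changes no drift set.

**Limitations.** We do not treat active clipping, minibatch sampling or partial participation, and we have not optimized $m_0$. The results are worst-case, and the discs in Theorem 2 may be small. Dimension is a different measure from the size of the drift plotted in [1].

## 8. Conclusion

A gradient-norm bound and privacy noise together limit the long-run motion of federated AdamW to $\Gamma\kappa+O(1)$ dimensions, whatever the model size. Up to an additive constant, strongly convex clients can fill those dimensions with arbitrary dynamics. The sharp law for a fixed number of clients, and its extension to active clipping, remain open.

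## Appendix A. Theoretical Analysis Details

### A.1 Main Lemmas

**Lemma 1 (Shape of the response).** *We have $\psi(g)=gA(g^2)$, where $A$ is smooth, $A>0$ and $A'<0$. Hence*

$$
\rho(g)\le A(g^2)/A(0)<1\qquad(g\ne0).\tag{4}
$$

*Moreover, $0<\Gamma\le\Gamma_0<\infty$, and a finite sequence attains $\Gamma$.*

*Proof.* Let $x\sim\mathcal N(g,\tau^2)$, and let $L$ be Poisson with mean $g^2/(2\tau^2)$. Expand the even and odd parts of the Gaussian density in powers of $gx$. For bounded measurable $G$, this gives the standard identities

$$
\mathbb E\,G(x^2)=\mathbb E\,G(\tau^2\chi^2_{1+2L}),\qquad
\mathbb E[xG(x^2)]=g\,\mathbb E\,G(\tau^2\chi^2_{3+2L}).
$$

Thus $A=\frac1K\sum_kA_k$, where

$$
A_k(s)=\sum_lw_{kl}\,\mathbb E\,\phi\big(q_kv_0+X_{kl}+Y_k(s)\big).\tag{5}
$$

Here $X_{kl}=\tau^2(u_{kl}\chi_3^2+\sum_{l'\ne l}u_{kl'}\chi_1^2)$, with independent summands. The independent compound Poisson process $Y_k$ has jumps $\tau^2u_{kl}\chi_2^2$ at rate $1/(2\tau^2)$ for each $l$. In particular,

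$$
\mathbb EX_{kl}\le3\tau^2,\qquad\mathbb EY_k(s)=s,\qquad\operatorname{Var}Y_k(s)\le4\tau^2s.\tag{6}
$$

The function $\phi$ is bounded, positive, nonincreasing and tends to zero, while the jumps are unbounded. Applying the generator of $Y_k$ shows that $A_k$ is smooth and $A_k'<0$.

Since $\psi'(g)=A(g^2)+2g^2A'(g^2)$, we obtain (4) and $1-\rho(g)=c_1g^2+O(g^4)$ with $c_1>0$. Together with $0<h(\rho)\le1-\rho$ for $\rho<1$, this gives $0<\Gamma\le\Gamma_0<\infty$.

Near zero, $h(\rho(g))/g^2$ is smooth and equals $c_1^2g^2/16+O(g^4)$. It therefore increases on some interval $(0,g_0]$. Two entries $g,g'$ of size at most $g_0/\sqrt2$ can be replaced by $\sqrt{g^2+g'^2}$ without decreasing the sum. So $1+2C^2/g_0^2$ entries suffice, and compactness gives a maximizer. ∎

**Lemma 2 (Large blocks).** *The map $F$ is smooth, and $\psi_b$ is odd in $g$. If all $\|g_i\|\le C$, then*

$$
|\partial_g\psi_b(g_{ij};e_b)-\psi'(g_{ij})|\le\frac c{\sqrt m},
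$$

$$
\Big\|DF(g)[\xi]-\frac1N\sum_i\operatorname{diag}(\psi'(g_i))\,\xi_i\Big\|\le\frac c{\sqrt m}\max_i\|\xi_i\|,
$$

*where $c$ depends only on the hyperparameters. Without aggregation, both errors vanish.*

*Proof.* Oddness follows from the symmetry of the noise. Differentiating the Gaussian density shows that all $g$-derivatives of $\Xi$ are bounded for bounded $g$, uniformly in $v$.

Let $\Phi'=\phi$, $x_l=g+\tau z_l$ and $Q=\sum_lu_{kl}x_l^2$. Gaussian integration by parts gives

$$
\mathbb E[x_l\phi(q_kv+Q)]=\frac{\mathbb E[z_l\Phi(q_kv+Q)]}{2u_{kl}\tau}.
$$

A derivative in $g$ only replaces $z_l$ by another polynomial in $z$. As $\Phi$ is $1/\epsilon$-Lipschitz, both $\Xi$ and $\partial_g\Xi$ are uniformly Lipschitz in $v$.

The Poisson representation splits (2) as $X+Y(e_b)$. Here $X$ is the central part. The process $Y$ is an independent driftless subordinator whose Lévy measure $\Pi$ satisfies $\int y\,\Pi(dy)=1$.

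The characteristic function of $X$ is $\prod_p(1-2\mathrm i\alpha_pt)^{-\nu/2}$, with positive summable $\alpha_p$. It decays faster than every power, and all derivatives of its logarithm are bounded. Hence $X$ has a Schwartz density. Consequently, $\mathbb E\,\Xi(g,X+y)$ is smooth in $(g,y)$, with all derivatives bounded for bounded $g$.

The generator $G\mapsto\int(G(\cdot+y)-G)\,\Pi(dy)$ preserves this class, and its output is bounded by the Lipschitz constant of $G$. So $\psi_b$ is smooth and $|\partial_e\psi_b|\le c$.

We have $e_b\le C^2/m_b$, $\mathbb EX=\tau^2$ and $\operatorname{Var}X\le2\tau^4/m_b$. Thus $\mathbb E|\bar v_b-\tau^2|\le c/\sqrt m$, which proves the first estimate. Finally,

$$
|De_b[\xi]|^2\le\frac{4C^2}{m_b^2}\cdot\frac1N\sum_i\|\xi_{i,b}\|^2.
$$

The part of $DF[\xi]$ due to the $e_b$ has squared norm at most $c^2\sum_bm_b|De_b[\xi]|^2\le4c^2C^2m^{-1}\max_i\|\xi_i\|^2$. This gives the second estimate. ∎

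**Lemma 3 (Trace inequality).** *Let $D=\operatorname{diag}(\rho_j)$ with $\rho_j\le1$. If $0\preceq P\preceq I$ and $I\preceq H\preceq\kappa I$, then*

$$
\operatorname{tr}(PDH)\ge\operatorname{tr}P-\sum_j(1-\rho_j)-(\kappa-1)\sum_jh(\rho_j).
$$

*Proof.* Write $H=I+(\kappa-1)Q$ with $0\preceq Q\preceq I$. Since $P_{jj}\le1$, it suffices to prove $\operatorname{tr}(PDQ)\ge-\sum_jh(\rho_j)$. By bilinearity, we may assume that $P$ and $Q$ are orthogonal projections.

Put $S=(PQ+QP)/2$ and $T=P+Q-I$. Then $\|T\|\le1$ and $S=(T^2+T)/2$. If $T_+$ is the positive part of $T$, it follows that $S\preceq(T_+^2+T_+)/2$.

By Jordan's two-projection lemma, the space splits orthogonally into invariant lines, and invariant planes on which both projections have rank one. On a line, $T\in\{-1,0,1\}$. On a plane, $T$ has trace zero. In either case $\operatorname{tr}S=\operatorname{tr}T_+^2$.

Let $x_j\in[0,1]$ be the norm of the $j$th column of $T_+$. Then $\operatorname{tr}S=\sum_jx_j^2$ and $S_{jj}\le(x_j^2+x_j)/2$. Therefore

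$$
\operatorname{tr}(PDQ)=\operatorname{tr}S-\sum_j(1-\rho_j)S_{jj}
\ge\sum_j\Big[x_j^2-(1-\rho_j)\frac{x_j+x_j^2}2\Big]\ge-\sum_jh(\rho_j).\qquad∎
$$

**Lemma 4 (A neutral direction).** *Let $D=\operatorname{diag}(\rho,1)$ with $\rho<1$. Put $M=\max\{1,|\rho|\}$ and $\omega=(\kappa-1)/(\kappa+1)$. Suppose $k>M$ and $k+3M<\kappa h(\rho)$. Then there are symmetric matrices $H,H'$ with spectra in $(1-\omega,1+\omega)$, and a unit vector $v$ with both entries nonzero, such that*

$$
(DH+kH')v=0,\qquad\operatorname{tr}(DH+kH')>0.
$$

*Proof.* Choose a unit vector $u$ with $u_1^2=\frac{3+\rho}{4(1+\rho)}$ if $\rho\ge-\frac13$, and $u_1=1$ otherwise. Substitution gives $\|Du\|-\langle Du,u\rangle=2h(\rho)$. Also $(k+\|Du\|)^2/k\le k+3M$. Hence

$$
1-\frac{\|(D+kI)u\|^2}{(k+\|Du\|)^2}=\frac{4k\,h(\rho)}{(k+\|Du\|)^2}>\frac4\kappa>1-\omega^2.
$$

Thus $\|(D+kI)u\|<\omega(k+\|Du\|)$. Perturb $u$, if necessary, so that this still holds and both entries are nonzero. Define

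$$
\tilde v=(D+kI)^{-1}\Big(\frac{D^2u}{\|Du\|}+ku\Big).
$$

Both entries of $\tilde v$ are nonzero. Since $\langle\tilde v,(D+kI)u\rangle=k+\|Du\|$, Cauchy–Schwarz gives $t:=1/\|\tilde v\|<\omega$.

Let $v=t\tilde v$. Choose reflections $R,R'$ of the plane with $Rv=Du/\|Du\|$ and $R'v=u$. Then $H=I-tR$ and $H'=I-tR'$ have eigenvalues $1\pm t$, and $(DH+kH')v=0$. Finally, $\operatorname{tr}(DH+kH')\ge-2M+2k>0$. ∎

### A.2 Proof of Proposition 1

Constants here may depend on everything except $\eta$. By Lemma 2, $\Psi$ is bounded and Lipschitz. Put

$$
W^t=\frac1{NK}\sum_{i,k}\hat m_i^{t,k}\odot\phi(\hat v_i^{t,k}),\qquad\ell=\log(1/\eta).
$$

Let $\mathcal E$ be the event that all standard Gaussian coordinates up to round $T/\bar\eta$ have size at most $\ell$. Its probability tends to one. On $\mathcal E$, we have $\|W^t\|\le c\ell$, $\bar v_b^t\le c\ell^2$, and

$$
\Delta_G^{t+1}=\gamma\Delta_G^t+W^t+\lambda\theta^t+O\big(\eta(\ell+\|\Delta_G^t\|+\|\theta^t\|)\big).
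$$

Since $\gamma<1$, this gives $\|\Delta_G^{t+1}\|\le c(\ell+\max_{s\le t}\|\theta^s\|)$ for small $\eta$. Gronwall's inequality applied to $\theta^{t+1}=\theta^t-K\eta\Delta_G^{t+1}$ yields $\|\theta^t\|+\|\Delta_G^t\|\le c\ell$. Summing the recursion gives

$$
\theta^t=\theta^0-\bar\eta\sum_{s<t}(W^s+\lambda\theta^s)+O(\eta\ell).\tag{7}
$$

Split time into windows of $n=\lceil\eta^{-1/2}\rceil$ rounds. In a window starting at $t_0$, define $\tilde W^t$ with the same noise, but freeze all gradients at $\theta^{t_0}$ and draw the initial second moment afresh from (2). Given the past, $\tilde W^t$ is stationary with mean $\Psi(\theta^{t_0})$.

We have $|\phi(v)-\phi(v')|\le\epsilon^{-2}|v-v'|^{1/2}$, and (1) contracts by $\beta_2^K$. Resampling the randomness of the frozen process up to round $t$ therefore changes $\tilde W^{t+j}$ by at most $c\beta_2^{Kj/2}$ in $L^2$. Its covariances decay geometrically, so its window average has $L^2$ error $O(n^{-1/2})$.

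On $\mathcal E$, actual and frozen gradients differ by $O(\eta n\ell)$. The same two bounds give

$$
\mathbb E\big[1_{\mathcal E}\|W^t-\tilde W^t\|\big]\le c\ell^2\big(\sqrt{\eta n}+\beta_2^{K(t-t_0)/2}\big).
$$

Sum over windows. An incomplete window and the variation of $\Psi$ within windows contribute $O(\eta n\ell)$, so

$$
\mathbb E\Big[1_{\mathcal E}\max_t\Big\|\bar\eta\sum_{s<t}\big(W^s-\Psi(\theta^s)\big)\Big\|\Big]\le c\ell^2\eta^{1/4}\to0.
$$

Thus (7) is the Euler scheme for (3) with a cumulative error that vanishes in probability. Gronwall's inequality completes the proof. ∎

### A.3 Proof of Theorem 1

We use the following theorem [11, 12]. Let a vector field on $\mathbb R^d$ be $C^1$ near a compact invariant set, and let $\alpha_1\ge\dots\ge\alpha_d$ be the eigenvalues of its symmetrized Jacobian. Suppose $\alpha_1+\dots+\alpha_k+s\alpha_{k+1}<0$ on the set, where $0\le k<d$ and $0<s\le1$. Then the set has Hausdorff dimension at most $k+s$.

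At an unclipped point, put $D_i=\operatorname{diag}(\rho(\nabla f_i))$ and $H_i=\nabla^2f_i/\mu$. Lemma 2 gives

$$
D\Psi=\frac{\mu\psi'(0)}N\sum_iD_iH_i+\mathcal R,\qquad\|\mathcal R\|\le\frac{c\kappa\mu}{\sqrt m}.
$$

Let $0\preceq P\preceq I$ have trace $\mathfrak d$. Since $\|\nabla f_i\|<C$, Lemma 3 gives, for each client,

$$
\operatorname{tr}(PD_iH_i)\ge\mathfrak d-\Gamma_0-(\kappa-1)\Gamma=\Gamma.
$$

For large $m$, it follows that

$$
\operatorname{tr}\big(P(D\Psi+\lambda I)\big)\ge\mu\Big(\psi'(0)\Gamma-\frac{c\kappa\mathfrak d}{\sqrt m}\Big)>0.\tag{8}
$$

If $\mathfrak d\ge d$, the dimension bound is trivial. Otherwise write $\mathfrak d=k+s$. Give $P$ the eigenvalues $1,\dots,1,s$ on the leading eigenvectors of the symmetrized Jacobian of (3), and zero on the rest. Then (8) is the required inequality.

If $\mathfrak d\le1$, take $P=\mathfrak d\,\xi\xi^\top$ for any unit vector $\xi$. By (8), $\Psi+\lambda\,\mathrm{id}$ is strongly monotone on convex unclipped regions. This gives exponential contraction. ∎

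### A.4 Proof of Theorem 2

**Step 1: Quadratic clients with $n$ neutral directions.** Shrink the $g_j$ slightly so that $\sum_jg_j^2<C^2$. Within one block $b$, choose $n$ disjoint coordinate planes, indexed by $(j,p)$ with $1\le p\le n_j$. Let $X$ be their sum.

Index clients by $i=(\pm,p_1,\dots,p_J)$. Let $a_i$ have entry $\pm g_j$ in the first coordinate of plane $(j,p_j)$ for each $j$, and zeros elsewhere. We say that client $i$ *loads* these planes. Each plane in group $j$ is loaded by a fraction $1/n_j$ of the clients.

At these gradients, put

$$
\ell=\partial_g\psi_b(0;e_b),\qquad\rho_j=\partial_g\psi_b(g_j;e_b)/\ell.
$$

By Lemma 2, slight shrinking and large blocks give $\ell>0$ and make $\rho_j$ arbitrarily close to the original $\rho(g_j)$. The strict hypotheses of Lemma 4 therefore hold with $\rho=\rho_j$ and $k=n_j-1$.

Define $H_i$ plane by plane using that lemma: take $H$ on planes that client $i$ loads, and $H'$ on the others. On $X^\perp$, take the identity.

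The $a_i$ come in opposite pairs, and both $\psi_b$ and $\partial_e\psi_b$ are odd in $g$. Hence $F(a)=0$, and the derivative through the block energies cancels:

$$
DF(a)[\xi]=\frac1N\sum_iD_i\xi_i.
$$

On a plane in group $j$, $D_i=\ell\operatorname{diag}(\rho_j,1)$ if client $i$ loads it, and $D_i=\ell I$ otherwise. So $\mathcal J=\frac1N\sum_iD_iH_i$ equals $\frac\ell{n_j}(DH+kH')$ on that plane. It is positive diagonal on $X^\perp$.

Let $E$ be the span of the $n$ vectors $v$ from Lemma 4. Then $\mathcal JE=0$. In each plane, $\langle v^\perp,\mathcal Jv^\perp\rangle$ equals the trace and is positive. Thus, for some $c>0$,

$$
\langle z,\mathcal Jz\rangle\ge c\|z\|^2\qquad(z\in E^\perp).\tag{9}
$$

**Step 2: Prescribing the field on $E$.** Let $Z=X\cap E^\perp$. In each plane, $v^\perp$ and $Dv^\perp$ are independent, since $\rho_j\ne1$ and $v$ is not on an axis. Hence $DF(a)$ maps $Z^N$ onto $X$. Also, $F$ maps $X^N$ into $X$ by oddness.

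Apply the implicit function theorem on a complement of the kernel of $DF(a)$ in $Z^N$. For small $y,\zeta\in E$, it gives smooth functions $\xi_i(y,\zeta)\in Z$ with

$$
F\big((a_i+H_iy+\xi_i(y,\zeta))_i\big)=\zeta,\qquad\xi_i(0,0)=0.\tag{10}
$$

Differentiating and using $\mathcal JE=0$ gives $\partial_y\xi_i(0,0)=0$.

Take a small $\delta>0$, and suppose for now that $0\le\lambda\le\delta$. Put

$$
R_i(y)=\xi_i\big(y,\,-\delta^2V(y/\delta)-\lambda y\big).
$$

On $\|y\|\le3\delta$, its derivatives of orders $0,1,2$ are $O(\delta^2)$, $O(\delta)$ and $O(1)$, uniformly in $\lambda$.

Fix a smooth cutoff $\vartheta$ equal to one on the ball of radius 2 and supported in the open ball of radius 3. For $\theta=y+z\in E\oplus E^\perp$, define

$$
f_i(\theta)=\langle a_i,\theta\rangle+\tfrac12\langle\theta,H_i\theta\rangle+\vartheta(\theta/\delta)\langle R_i(y),z\rangle.
$$

The last term has Hessian $O(\delta)$ everywhere. For small $\delta$, all Hessians have spectrum in $[1-\omega,1+\omega]$, so Assumption 1 holds. Also $\|\nabla f_i\|<C$ on the ball of radius $3\delta$.

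On the disc $\{y\in E:\|y\|\le\delta\}$, we have $\nabla f_i(y)=a_i+H_iy+R_i(y)$. By (10), the field (3) there is exactly $\delta^2V(y/\delta)$. This proves claim 1.

**Step 3: Attraction.** On the ball of radius $3\delta$, $D\Psi=\mathcal J+O(\delta)$. Since $\Psi(y)\in E$, inequality (9) gives, for $\|y\|,\|z\|\le\delta$,

$$
\frac12\frac d{dt}\|z\|^2=-\langle z,\Psi(y+z)-\Psi(y)\rangle-\lambda\|z\|^2\le-\frac c2\|z\|^2.
$$

The field points strictly inward at $\|y\|=\delta$ when $z=0$, and hence also for small $z$. This proves claim 2.

Finally, for any prescribed $\lambda>0$, carry out the construction with weight decay $\delta$. Then replace $f_i(\theta)$ by $f_i(L\theta)/L$, where $L=\lambda/\delta$. This preserves gradient values and condition numbers, and rescales the flow only in space and time. ∎

### A.5 Proof of Theorem 3

In both cases, $\phi(q_kv_0+Q)=\phi_0(a_k+Q)$ for $Q\ge0$, where $a_k=0$ or $a_k=(q_k-1)\tau^2\ge0$. Put $\tau_k^2=a_k+\tau^2\ge\tau_*^2$ and $\psi_k(g)=gA_k(g^2)$. Fix $k$, and drop it from $a_k$, $u_{kl}$ and $w_{kl}$.

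Write $\phi_0(v)=\int_0^\infty e^{-t\epsilon}e^{-t\sqrt v}\,dt$. The Laplace representation of $e^{-t\sqrt v}$ gives

$$
\phi_0(v)=\int_0^\infty e^{-sv}\varpi(s)\,ds,\qquad
\varpi(s)=\frac2{\sqrt{\pi s}}\int_0^\infty y\,e^{-y^2-2\epsilon y\sqrt s}\,dy.
$$

In particular, $\sqrt s\,\varpi(s)$ is nonincreasing. Define

$$
c_l=\frac1{1+2s\tau^2u_l},\qquad U=\sum_lu_lc_l,\qquad W=\sum_lw_lc_l,\qquad p=e^{-as}\prod_lc_l^{1/2}.
$$

The $c_l$ decrease in $l$, while $w_l/u_l$ is nondecreasing because $\beta_1\le\beta_2$. Chebyshev's sum inequality gives $W\le U\le1$.

Let $Q=\sum_lu_lx_l^2$. Under the tilt $e^{-sQ}$, the $x_l$ are independent $\mathcal N(gc_l,\tau^2c_l)$. Computing the normalizing factor gives

$$
A_k(g^2)=\int_0^\infty Wp\,e^{-g^2sU}\varpi\,ds.\tag{11}
$$

**Step 1: $\rho\ge0$.** The function $G(v)=\phi_0(v)^2/\sqrt v$ is a product of Laplace transforms of positive measures, so it is one too. Differentiating the response and using $\phi_0(a+Q)\ge Q\,G(a+Q)$ gives

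$$
\psi_k'(g)\ge\mathbb E\big[(Q-\langle w,x\rangle\langle u,x\rangle)\,G(a+Q)\big].
$$

The integrand is bounded, so Fubini's theorem applies. Under each tilt, the mean of the first factor is

$$
\tau^2\sum_lu_lc_l(1-w_l)+g^2\Big(\sum_lu_lc_l^2-WU\Big)\ge g^2U(U-W)\ge0.
$$

Hence $\psi'\ge0$.

**Step 2: An upper bound on $1-\rho$.** By (11) and the inequality $(1-2t)e^{-t}\ge1-3t$,

$$
\psi_k'(g)\ge A_k(0)-3g^2\int sUWp\,\varpi\,ds.
$$

Now $-p'=(a+\tau^2U)p\ge\tau_k^2Up$. Also $(sW\varpi)'\le W\varpi/2$, because $\sqrt s\,W\varpi$ is nonincreasing. Integration by parts, whose boundary contribution is nonpositive, yields

$$
\tau_k^2\int sUWp\,\varpi\,ds\le\int(-p')\,sW\varpi\,ds\le\tfrac12A_k(0).
$$

Averaging over $k$ gives

$$
1-\rho(g)\le\frac{3g^2}{2\tau_*^2}.\tag{12}
$$

**Step 3: A lower bound on $1-\rho$.** Let $Q_0$ have the law of $Q$ at $g=0$. By $W\le U$ and the concavity of $x/\sqrt{a+x}$,

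$$
A_k(0)\le\int Up\,\varpi\,ds=\tau^{-2}\,\mathbb E[Q_0\phi_0(a+Q_0)]\le\tau^{-2}\,\mathbb E\frac{Q_0}{\sqrt{a+Q_0}}\le\frac1{\tau_k}.
$$

Let $0<|g|\le\tau_*$ and $Y=Y_k(g^2)$. The function $|\phi_0'|$ is decreasing and convex. Apply (5), then Jensen's inequality under the probability measure weighted by $Y/g^2$, and then (6):

$$
\begin{aligned}
A_k(0)-A_k(g^2)&\ge\sum_lw_l\,\mathbb E\big[Y\,|\phi_0'(a+X_{kl}+Y)|\big]\\
&\ge g^2|\phi_0'(a+7\tau^2+g^2)|\ge g^2|\phi_0'(8\tau_k^2)|\ge\frac{g^2}{83\tau_k^3}.
\end{aligned}
$$

The last step uses $\epsilon\le\tau_k$.

For DP-FedAdamW and $k\ge K/2$, we have $q_k/q_K\le1+\beta_2^{-K/2}\le1+\sqrt2$. So in both cases, at least half the indices satisfy $\tau_k^3\le3.76\,\tau_*^3$. Average over $k$, and use $A(0)\le1/\tau_*$ and (4). This gives

$$
1-\rho(g)\ge\frac{g^2}{625\,\tau_*^2}\qquad(|g|\le\tau_*).\tag{13}
$$

**Step 4: Conclusion.** For $0\le\rho\le1$,

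$$
\frac{(1-\rho)^2}{16}\le h(\rho)\le\frac{(1-\rho)^2}8\le\frac{1-\rho}8.
$$

The upper bounds follow from (12), $\sum_jg_j^2\le C^2$ and $\sum_jg_j^4\le C^4$. For the lower bound, apply (13) to one entry $C$ if $r\le1$, and to $\lfloor r^2\rfloor$ entries $\tau_*$ otherwise.

If $\kappa r^4\le\frac14$, then $r^2\le\frac12$ and $\mathfrak d\le\frac9{128}+\frac34<1$. If $r\le1$ and $\kappa r^4\ge96\cdot625^2$, then $\kappa h(\rho(C))\ge6$. Theorem 2 then applies with $J=1$ and $n_1=3$. ∎

### A.6 Proof of Theorem 4

Without correction, $\phi(q_kv_0+Q)=\phi_0(a_k+Q)$ with $a_k=q_kv_0\ge0$. Steps 1 and 2 of Section A.5 use only $a_k\ge0$ and $\beta_1\le\beta_2$. Since $\tau_k\ge\tau$, they give $\Gamma\le3C^2/(16\tau^2)$.

With correction, fix $g>0$. The sum $\sum_lu_{kl}x_l^2$ has mean $g^2+\tau^2$ and variance $(2\tau^4+4g^2\tau^2)\sum_lu_{kl}^2$. As $k\to\infty$,

$$
q_k\to0,\qquad\sum_lu_{kl}^2\to\frac{1-\beta_2}{1+\beta_2}.
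$$

Since $\phi$ is bounded and continuous, the preconditioner tends to $1/(g+\epsilon)$ in $L^2$ as first $k\to\infty$ and then $\beta_2\to1$. The numerator has mean $g$ and second moment at most $g^2+\tau^2$. Averaging over $k$ shows that $A(g^2)\to1/(g+\epsilon)$ in the iterated limit.

By Lemma 1,

$$
\rho(3\epsilon)\le\frac{A(9\epsilon^2)}{A(\epsilon^2)}\to\frac12.
$$

The function $h$ is continuous and nonincreasing, with $h(\frac12)=\frac1{48}$. Taking $\lfloor C^2/(9\epsilon^2)\rfloor$ entries equal to $3\epsilon$ in the definition of $\Gamma$ completes the proof. ∎
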